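\documentclass[a4paper,11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\qed}{\hfill $\Box$}
\newcommand{\E}{\mathrm{E}}
\DeclareMathOperator{\Cin}{Cin}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}

\title{Efficiency of Integrated Squared Error Estimators for Symmetric Distributions -- Infinite Divisibility Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when the equivariant integrated squared error estimator (EISE), which fits the empirical characteristic function by weighted least squares, can be made as accurate as the maximum likelihood estimator by the choice of its weight. We answer this for all symmetric location-scale families with finite Fisher information and strictly decreasing characteristic function $\Phi$. The Cram\'er--Rao bound can be approached for location if and only if $\Phi$ is proportional to an infinitely divisible density, and for scale if and only if this density is self-decomposable. It can be approached for both at once in the normal family, in exactly one family of each tail index $\lambda>1/3$, and in no other. The efficient weight is $\Phi(t)^{\lambda-1}/|t|$, and $\lambda=1$ is the Cauchy family. For symmetric stable distributions with known exponent $\alpha$, each parameter can be estimated efficiently exactly when $\alpha\le1$ or $\alpha=2$, and both at once exactly when $\alpha=1$ or $2$. When $\alpha$ is estimated, the best efficiency for it over all weights is of order $(2-\alpha)^{1/3}|\log(2-\alpha)|$ as $\alpha\uparrow2$.
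\end{abstract}

\section{Introduction.}
Stable distributions have simple characteristic functions and complicated densities. For this reason Paulson, Holcomb and Leitch (1975) proposed to estimate their parameters by minimizing a weighted distance from the empirical characteristic function. Matsui and Takemura (2005, 2006) introduced an affine equivariant version, EISE, and used it in goodness-of-fit tests beside the maximum likelihood estimator (MLE). They chose MLE for its efficiency and EISE for its resemblance to the test statistic, and they computed the asymptotic covariance of EISE for an arbitrary nonnegative weight. The purpose of this paper is to decide whether some weight gives EISE the efficiency of MLE.

Let $f$ be an even density with characteristic function $\Phi$, and let $x_1,\dots,x_n$ be a random sample from $\sigma^{-1}f((x-\mu)/\sigma)$. EISE minimizes
\begin{equation}\label{eq:Q}
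Q(\theta)=\int_0^\infty|\Phi_n(t;\mu,\sigma)-\Phi(t)|^2w(t)\,dt,\qquad
\Phi_n(t;\mu,\sigma)=\frac1n\sum_{j=1}^ne^{it(x_j-\mu)/\sigma},
\end{equation}
over $\theta=(\mu,\sigma)$. In the stable case $\Phi(t)=e^{-|t|^\alpha}$ we also consider $\theta=(\mu,\sigma,\alpha)$, $0<\alpha\le2$. By equivariance we take the true values of $(\mu,\sigma)$ to be $(0,1)$.

The answer is governed by the equation
\begin{equation}\label{eq:main}
\log\frac{f(0)}{f(x)}=(1+\lambda)\int_0^\infty(1-\cos tx)\,\Phi(t)^\lambda\,\frac{dt}t ,\qquad x\in\mathbf R,
\end{equation}
which the Cauchy density satisfies with $\lambda=1$. We show that a non-normal family admits efficient weights if and only if $f$ satisfies (\ref{eq:main}) for some $\lambda>0$. We then show that (\ref{eq:main}) has exactly one solution up to scale for every $\lambda>0$, and that this solution has finite Fisher information if and only if $\lambda>1/3$.

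For the general theory of integrated squared error estimators see Heathcote (1977). Efficiencies of particular weights were studied by Thornton and Paulson (1977) for the normal distribution and by Besbeas and Morgan (2001) for the Cauchy distribution. The criterion (\ref{eq:Q}) is a squared maximum mean discrepancy with a translation invariant kernel, and Briol \textit{et al.} (2019) observed that for a normal mean the Cram\'er--Rao bound is reached as the bandwidth tends to infinity. Feuerverger and McDunnough (1981) and Carrasco and Florens (2000) obtain full efficiency from a different criterion, in which $w$ is replaced by the inverse of a covariance matrix or operator; see also Carrasco and Kotchoni (2017). For distances between distribution functions, efficient weights for one parameter go back to Boos (1981) and Parr and De Wet (1981). The closest characterization that we know is due to Tepedelenlio\u{g}lu, Banavar and Spanias (2010): if a single frequency $t$ is used, the bound for location can be approached only for the normal distribution. Here all weights are allowed.

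This paper is organized as follows. Section 2 states the results. Section 3 solves equation (\ref{eq:main}). The proofs of the statistical results are given in the appendices.

\section{Main results}

\subsection{The estimator and its asymptotic properties}
Let $\mathcal F$ be the class of even, absolutely continuous densities $f$ such that $\Phi$ is strictly decreasing on $[0,\infty)$ and the scores
\[
s_\mu(x)=-f'(x)/f(x),\qquad s_\sigma(x)=xs_\mu(x)-1
\]
belong to $L^2(f)$. It contains every scale mixture of centered normal densities with finite Fisher information, in particular the symmetric stable, Student, Laplace and logistic densities.

For $f\in\mathcal F$ the function $t\Phi'(t)=\E[s_\sigma(X)\cos tX]$ is bounded and continuous and vanishes at $0$. Also $\Phi>0$ and $f$ is bounded and continuous, so $\Phi$ is integrable. Hence $\Phi/(2\pi f(0))$ is a probability density with characteristic function $f/f(0)$. We call its distribution the \textit{dual distribution} of $f$.

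A \textit{weight} is a measurable function on $(0,\infty)$ with $0<w(t)\le C(1+t)^{-4}$ for some $C$. By EISE we mean any measurable $\hat\theta_n$ with $Q(\hat\theta_n)\le\inf Q+n^{-2}$. Write
\[
\nabla\Phi(t)=\bigl(it\Phi(t),\ t\Phi'(t),\ -t^\alpha\Phi(t)\log t\bigr)^\top,
\]
where the third component is present only when the stable exponent is estimated. In that case we assume that its true value is less than $2$. Put
\[
A=\re\int_0^\infty\nabla\Phi\,\overline{\nabla\Phi}^{\top}w\,dt,\qquad
h(x)=\re\int_0^\infty(e^{itx}-\Phi(t))\overline{\nabla\Phi(t)}\,w(t)\,dt .
\]
For stable distributions the following is Theorem 2.2 of Matsui and Takemura (2006). Appendix A gives a proof that covers all of $\mathcal F$.

\begin{thm}\label{thm:al}
For $f\in\mathcal F$ and every weight,
\[
\sqrt n(\hat\theta_n-\theta_0)=\frac1{\sqrt n}\sum_{j=1}^nl(x_j)+o_P(1),\qquad l=A^{-1}h .
\]
\end{thm}

Let $J(w)=\E[ll^\top]$ be the asymptotic covariance matrix, $s$ the vector of scores, $I$ the Fisher information matrix and $I^{ij}$ the elements of its inverse. Since $\E[s(X)e^{itX}]=\nabla\Phi(t)$, we have $\E[hs^\top]=A$, and so
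\begin{equation}\label{eq:gap}
J(w)-I^{-1}=\E\bigl[(l-I^{-1}s)(l-I^{-1}s)^\top\bigr].
\end{equation}
We say that EISE \textit{can be made efficient for $\mu$} if $\inf_wJ_{11}(w)=I^{11}$, and similarly for $\sigma$. It \textit{can be made jointly efficient} if $J(w_j)\to I^{-1}$ for some sequence of weights. A negative statement below therefore asserts a loss that is uniform over all weights. In a location-scale family, a positive statement yields an asymptotically efficient estimator when $j$ increases slowly enough with $n$.

\subsection{Efficiency in location-scale families}
Here $\theta=(\mu,\sigma)$. We first treat the two parameters separately.

\begin{thm}\label{thm:single}
Let $f\in\mathcal F$. EISE can be made efficient for $\mu$ if and only if the dual distribution is infinitely divisible. It can be made efficient for $\sigma$ if and only if the dual distribution is self-decomposable.
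\end{thm}

By a \textit{solution} of (\ref{eq:main}) we mean an even probability density which satisfies it, with $\Phi>0$ and $\int_1^\infty\Phi^\lambda\,dt/t<\infty$.

\begin{thm}\label{thm:eq}
For every $\lambda>0$ equation (\ref{eq:main}) has a solution $f_\lambda$, and it is unique up to a change of scale. Its characteristic function $\Phi_\lambda$ is strictly decreasing on $[0,\infty)$, and $f_\lambda(x)\sim c|x|^{-1-\lambda}$ as $|x|\to\infty$ for some $c>0$. As $t\to\infty$, $\Phi_\lambda(t)\asymp t^{-1/(1-\lambda)}$ if $\lambda<1$, and $\Phi_\lambda$ decays faster than every power if $\lambda\ge1$. Finally, $f_\lambda\in\mathcal F$ if and only if $\lambda>1/3$.
\end{thm}

Our main result is the following classification.

\begin{thm}\label{thm:joint}
Let $f\in\mathcal F$. EISE can be made jointly efficient if and only if $f$ is normal or, up to scale, $f=f_\lambda$ for some $\lambda>1/3$. In the latter case $J(w_R)\to I^{-1}$ as $R\to\infty$ for
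\begin{equation}\label{eq:wR}
w_R(t)=t^{-1}\Phi(t)^{\lambda-1}\,1_{[1/R,R]}(t)+R^{-1}e^{-t}.
\end{equation}
Moreover every sequence with $J(w_j)\to I^{-1}$ then converges vaguely on $(0,\infty)$, after multiplication by constants, to $t^{-1}\Phi(t)^{\lambda-1}$.
\end{thm}

\begin{rem}\rm
For the Cauchy family the efficient weight is $1/t$, and this can be seen in finite samples. Take $w=t^{-1}1_{(0,R]}$ in (\ref{eq:Q}), expand the square and let $R\to\infty$. For distinct observations the result is, up to a term free of $\theta$,
\[
\frac1n\sum_{j=1}^n\log\Bigl(1+\frac{(x_j-\mu)^2}{\sigma^2}\Bigr)+\Bigl(1-\frac1n\Bigr)\log\sigma .
\]
Apart from the factor $1-1/n$ this is the criterion minimized by MLE.
\end{rem}

\begin{rem}\rm
The duals of the Student, Laplace and logistic densities are self-decomposable, so each parameter can be estimated efficiently with its own weight. Among them only the Cauchy density satisfies (\ref{eq:main}). We know no closed form of $f_\lambda$ for $\lambda\ne1$. We do not treat asymmetric densities or oscillating characteristic functions.
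\end{rem}

\subsection{Efficiency for symmetric stable distributions}

\begin{thm}\label{thm:stable}
Let $\Phi(t)=e^{-|t|^\alpha}$.
\begin{enumerate}
\item[(i)] If $\alpha$ is known, EISE can be made efficient for $\mu$ if and only if $\alpha\le1$ or $\alpha=2$. The same holds for $\sigma$.
\item[(ii)] If $\alpha$ is known, EISE can be made jointly efficient if and only if $\alpha=1$ or $\alpha=2$.
\item[(iii)] If $\alpha$ is estimated, there is no $\alpha\in(0,2)$ at which EISE can be made jointly efficient.
\end{enumerate}
\end{thm}

Near the normal distribution we can determine the order of the loss.

\begin{thm}\label{thm:rate}
Let $\alpha$ be estimated and put $\Delta=2-\alpha$. There are absolute constants $c,C>0$ such that
\[
c\,\Delta^{2/3}\le\inf_wJ_{33}(w)\le C\Delta^{2/3},\qquad 1\le\alpha<2 .
\]
\end{thm}

As $\Delta\to0$, Nagaev and Shkol'nik (1988) proved $I_{33}\sim1/(4\Delta\log(1/\Delta))$, and Theorem 4.1 of Matsui (2005) gives $I_{22}\to2$ and $I_{23}=O(\log\log(1/\Delta))$. Therefore
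\[
\sup_w\frac{I^{33}}{J_{33}(w)}\asymp\Delta^{1/3}\log(1/\Delta)\longrightarrow0,
\]
although the weight is allowed to depend on the true $\alpha$.

\section{Construction of the efficient families}
In this section we prove Theorem \ref{thm:eq}. For $\lambda=1$, (\ref{eq:main}) is an integral form of the Liouville equation $(-d^2/dx^2)^{1/2}\log f=2\pi f$, whose solutions are known; see Da Lio, Martinazzi and Rivi\`ere (2015). For general $\lambda$ we obtain uniqueness from a correlation inequality and existence from a variational problem for the inverse function of $\Phi$.

We recall some standard facts (Chapter XVII of Feller (1971); Sections 8, 15, 24 and 53 of Sato (1999)). The symmetric infinitely divisible characteristic functions are the functions $e^{-\psi}$ with
\begin{equation}\label{eq:lk}
\psi(x)=bx^2+\int_0^\infty(1-\cos tx)\,\nu(dt),\qquad b\ge0,\quad\int\min(1,t^2)\,\nu(dt)<\infty .
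\end{equation}
We call $\psi$ an \textit{exponent}. It is \textit{self-decomposable} if $\nu(dt)=k(t)\,dt/t$ with $k$ nonincreasing. In that case, with $m=-dk$ and $\Cin(y)=\int_0^{|y|}(1-\cos s)\,ds/s$,
\begin{equation}\label{eq:sd}
\psi(x)=bx^2+\int\Cin(tx)\,m(dt),\qquad x\psi'(x)=2bx^2+\int(1-\cos tx)\,m(dt).
\end{equation}
The difference $\Cin(y)-\log_+|y|$ is bounded and has a limit at infinity. A continuous pointwise limit of exponents is an exponent, and self-decomposability is preserved. The corresponding measures $2b\delta_0+t^2\nu(dt)$ then converge vaguely on $[0,\infty)$. Self-decomposable distributions are unimodal, and nondegenerate infinitely divisible distributions have unbounded support.

Throughout this section $p=1+\lambda$.

\subsection{Uniqueness and monotonicity}
The next lemma is a strict form of the inequality of Ginibre (1970), and the proof uses his duplication of variables. The corresponding monotonicity for random walks on abelian groups appears in Price (2017).

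\begin{lem}\label{lem:gin}
Let $\psi_0,\psi_1$ be exponents with $b=0$ and measures $\nu_0\le\nu_1$, $\nu_0\ne\nu_1$. Suppose that $\nu_0$ has full support and $e^{-\psi_0}$ is integrable. Let $\Psi_i$ be the characteristic function of the density proportional to $e^{-\psi_i}$. Then $\Psi_0(t)<\Psi_1(t)$ for all $t>0$.
\end{lem}

\noindent\textit{Proof.}
Let $X$ have density $c\,e^{-\psi_0}$. We have $g(x):=e^{\psi_0(x)-\psi_1(x)}=\int\cos(sx)P(ds)$ for a probability measure $P\ne\delta_0$ on $[0,\infty)$, and
\[
\Psi_1(t)-\Psi_0(t)=\Cov(\cos tX,g(X))/\E g(X).
\]
So it suffices to show that $\Gamma=\Cov(\cos sX,\cos tX)>0$ for $s,t>0$.

Write $\Gamma$ as an integral over two independent copies $x=u+v$ and $y=u-v$. We have
\[
\psi_0(u+v)+\psi_0(u-v)=2\psi_0(u)+2\psi_0(v)-2K(u,v),
\]
where $K(u,v)=\int(1-\cos ru)(1-\cos rv)\,\nu_0(dr)\ge0$. With $a(u)=\sin(su)\sin(tu)e^{-2\psi_0(u)}$ this gives
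\begin{align*}
\frac{\Gamma}{4c^2}&=\iint a(u)a(v)e^{2K(u,v)}\,du\,dv\\
&=\sum_{j\ge0}\frac{2^j}{j!}\int\Bigl(\int a(u)\prod_{i=1}^j(1-\cos r_iu)\,du\Bigr)^2\nu_0^{\otimes j}(dr).
\end{align*}
The expansion is justified by $K\ge0$ and the absolute convergence of the double integral. If $\Gamma=0$, the terms $j=0,1$ give $\int a(u)\cos(ru)\,du=0$ for all $r$. This is impossible, since $a$ is even, integrable and not zero. \qed

\medskip
Let $\varphi:[0,\infty)\to(0,1]$ be continuous, with $\varphi(0)=1$ and $\int_1^\infty\varphi^\lambda\,dt/t<\infty$. Let $\psi$ be the exponent with $b=0$ and $\nu(dt)=p\varphi^\lambda\,dt/t$. Since $p>1$, we have $\psi(x)\ge p'\Cin(\epsilon x)$ for some $p'>1$ and $\epsilon>0$. Thus
\begin{equation}\label{eq:crude}
e^{-\psi(x)}=O(|x|^{-p'}).
\end{equation}
Let $T\varphi$ be the characteristic function of the density proportional to $e^{-\psi}$. Solutions of (\ref{eq:main}) correspond to fixed points of $T$. The map $T$ commutes with dilations, and Lemma \ref{lem:gin} shows that
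\begin{equation}\label{eq:mono}
\varphi\le\tilde\varphi,\quad\varphi\ne\tilde\varphi\quad\Longrightarrow\quad T\varphi<T\tilde\varphi\ \text{ on }(0,\infty).
\end{equation}

Suppose that $\varphi$ is also nonincreasing, and put $m=-d(p\varphi^\lambda)$. By (\ref{eq:sd}), $x\psi'$ is bounded, and integration by parts gives $\int x\psi'e^{-\psi}=\int e^{-\psi}$. That is, $\int(1-T\varphi)\,dm=1$. On the other hand $\int(1-\varphi)\,dm=p\lambda\int_0^1(1-u)u^{\lambda-1}du=1$. Hence
\begin{equation}\label{eq:cons}
\int(\varphi-T\varphi)\,dm=0 .
\end{equation}
In particular, if $T\varphi\le\varphi$, then $T\varphi(t_0)=\varphi(t_0)$ for some $t_0>0$.

Let $\Phi$ be a fixed point and put $\varphi(t)=\min_{s\le t}\Phi(s)$. For $0<c\le1$ we have $\varphi\le\Phi(c\,\cdot)$, hence $T\varphi\le\Phi(c\,\cdot)$. Therefore $T\varphi\le\varphi$, and there are $t_0>0$ and $c\in(0,1]$ with $T\varphi(t_0)=\varphi(t_0)=\Phi(ct_0)$. By (\ref{eq:mono}), $\varphi=\Phi(c\,\cdot)$, so $\Phi$ is nonincreasing. Applying (\ref{eq:mono}) to $\Phi$ and its dilations shows that it is strictly decreasing.

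Let $\Phi,\tilde\Phi$ be two fixed points, dilated so that $\Phi(1)=\tilde\Phi(1)$. Their minimum $\varphi$ satisfies $T\varphi\le\varphi$. Thus $T\varphi(t_0)=\varphi(t_0)=\Phi(t_0)$, say, for some $t_0>0$. By (\ref{eq:mono}), $\varphi=\Phi$, that is, $\Phi\le\tilde\Phi$. They agree at $1$, so (\ref{eq:mono}) gives $\Phi=\tilde\Phi$.

\subsection{Existence}
Let $\omega(du)=p\lambda u^{\lambda-1}du$ on $(0,1)$. It has mass $p$, and $\int(1-u)\,d\omega=1$. Define $u_*$ by $\omega((0,u_*))=1$. For measurable $\rho:(0,1)\to\mathbf R$ with
\[
M(\rho):=\int\{u\rho_++(1-u)\rho_-\}\,d\omega<\infty
\]
and $x\ne0$, put
\[
U_\rho(x)=\int\{(1-u)\rho-\Cin(e^\rho x)\}\,d\omega,\qquad Z(\rho)=\int_0^\infty e^{U_\rho(x)}dx .
\]
Then $U_\rho=-M(\rho)-V_\rho$, where $V_\rho(x)=\int\{\Cin(e^\rho x)-\rho_+\}\,d\omega$. The last integrand is bounded in absolute value by $C+|\log|x||$.

We show that $Z$ attains its supremum. Nonincreasing rearrangement with respect to $\omega$ leaves $V_\rho$ unchanged. It does not increase $M$, as one sees by integrating over the level sets of $\rho_\pm$. Also $Z(\rho+c)=Z(\rho)$ for constants $c$. So we may assume that $\rho$ is nonincreasing and $\rho(u_*)=0$. With $x=e^{-y}$,
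\begin{equation}\label{eq:Lam}
xe^{-V_\rho(x)}\le Ce^{\Lambda(y)},\qquad\Lambda(y)=-y-\int\{(\rho-y)_+-\rho_+\}\,d\omega .
\end{equation}
Here $\Lambda'(y)=\omega\{\rho>y\}-1$ almost everywhere, so $\Lambda$ is concave with maximum $\Lambda(0)=0$.

Fix $0<u_1<u_*<u_2<1$. By monotonicity, $\rho(u_1)$ and $-\rho(u_2)$ are at most $CM(\rho)$. Outside $[\rho(u_2),\rho(u_1)]$ we have $|\Lambda'|\ge c>0$. Hence
\begin{equation}\label{eq:dom}
\Lambda(y)\le-c\,(|y|-CM(\rho))_+,\qquad Z(\rho)\le C(1+M(\rho))e^{-M(\rho)},
\end{equation}
with constants depending only on $\lambda$. Thus $M$ is bounded along a maximizing sequence, and the sequence is locally bounded on $(0,1)$. By Helly's theorem a subsequence converges pointwise to some $\rho$. Fatou's lemma applies to $M$. By (\ref{eq:Lam}) and (\ref{eq:dom}), dominated convergence applies to $\int e^{-V}dx$. So $\rho$ is a maximizer.

Let $f=e^{U_\rho}/(2Z(\rho))$, with characteristic function $\Phi$. For bounded measurable $\xi$ we have $|U_{\rho+\epsilon\xi}-U_\rho|\le3p|\epsilon|\sup|\xi|$. We may therefore differentiate $Z(\rho+\epsilon\xi)$ at $\epsilon=0$ under the integral sign, which gives $\int\xi(u)\{\Phi(e^{\rho(u)})-u\}\,d\omega=0$. Hence
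\begin{equation}\label{eq:el}
\Phi(e^{\rho(u)})=u\quad\text{for almost every }u .
\end{equation}

For $R>0$, the function $\exp(-V_{\min(\rho,R)})$ is a multiple of a self-decomposable characteristic function by (\ref{eq:sd}). As $R\to\infty$ it converges in $L^1$ to $e^{-V_\rho}$, by the same domination as above. By unimodality, $\Phi$ is nonnegative and nonincreasing on $[0,\infty)$.

Since $\Lambda\le0$ and $\Lambda'(y)\to-1$ as $y\to\infty$, (\ref{eq:Lam}) gives $f(x)\le C\min(|x|^{-1/4},|x|^{-1})$. So $f$ is square integrable and $t\Phi(t)^2\le\int_0^t\Phi^2\le C$. By (\ref{eq:el}), $e^{\rho(u)}\le Cu^{-2}$ almost everywhere, and hence $\int\rho_+\,d\omega<\infty$. Consequently $f$ extends continuously to $0$ and
\[
\log\frac{f(0)}{f(x)}=\int\Cin(e^\rho x)\,d\omega=\int_0^\infty(1-\cos tx)\,\omega\{e^\rho>t\}\,\frac{dt}t .
\]
By (\ref{eq:el}) and the monotonicity of $\Phi$, we have $\omega\{e^\rho>t\}=\omega((0,\Phi(t)))=p\Phi(t)^\lambda$. This is (\ref{eq:main}), and $p\int_1^\infty\Phi^\lambda dt/t=\int\rho_+\,d\omega<\infty$. Finally $\Phi>0$, because it is nonincreasing and proportional to an infinitely divisible density.

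\subsection{Tails and Fisher information}
Let $f$ be a solution and put $\psi=\log(f(0)/f)$, $k=p\Phi^\lambda$ and $m=-dk$. By (\ref{eq:crude}), $1-\Phi(t)=O(t^\epsilon)$ for some $\epsilon>0$. Together with $\int_1^\infty k\,dt/t<\infty$ this gives $\int|\log t|\,dm<\infty$. By dominated convergence, $\psi(x)-p\log x=\int\{\Cin(tx)-\log x\}\,dm$ has a finite limit as $x\to\infty$. Thus $f(x)\sim cx^{-p}$.

Next we claim that
\begin{equation}\label{eq:conv}
2t\Phi(t)=\int_0^\infty\{\Phi(t-s)-\Phi(t+s)\}k(s)\,ds .
\end{equation}
Replace $k$ by $k1_{[0,R]}$ in $\psi$, and let $g_R$ be the resulting density. Multiplying $-g_R'(x)=g_R(x)\int_0^R\sin(sx)k(s)\,ds$ by $\sin tx$ and integrating gives (\ref{eq:conv}) for $\hat g_R$ and $k1_{[0,R]}$. As $R\to\infty$ we have $0\le\hat g_R\to\Phi$ pointwise and $\int\hat g_R=2\pi g_R(0)\to2\pi f(0)=\int\Phi$. So $\hat g_R\to\Phi$ in $L^1$, and the claim follows.

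The integrand in (\ref{eq:conv}) is nonnegative. Keeping only $s\le t$ for the lower bound, and splitting at $s=t/2$ for the upper bound, we get
\[
k(t)\Bigl(\int_0^t\Phi-\int_t^{2t}\Phi\Bigr)\le2t\Phi(t)\le k(t/2)\int_{-\infty}^\infty\Phi+\Phi(t/2)\int_0^{t/2}k .
\]
For $\lambda<1$ the left inequality gives $\Phi(t)\ge ct^{-1/(1-\lambda)}$ for large $t$. Now take $0<\beta\le\lambda$ with $\beta<1$, and put $a_j=2^{j/(1-\beta)}\Phi(2^j)$. Since $\int_0^{t/2}k=o(t)$, the right inequality gives $a_j\le Ca_{j-1}^\beta+o(1)a_{j-1}$. So $(a_j)$ is bounded and $\Phi(t)=O(t^{-1/(1-\beta)})$.

By (\ref{eq:sd}), $|xf'/f|\le2p$ for $x\ne0$. Also $f$ is bounded, and bounded away from zero near the origin. Hence $f\in\mathcal F$ if and only if $f$ has a weak derivative in $L^2(\mathbf R)$, that is, $\int t^2\Phi^2dt<\infty$. By the bounds just proved this holds exactly when $\lambda>1/3$. Theorem \ref{thm:eq} is proved. \qed

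\appendix

\section{Proof of Theorem \ref{thm:al}}
We follow the usual argument for minimum distance estimators (Pollard (1980)). Norms are those of $L^2(w)$, and $\Phi$ is the true characteristic function. Let $F_n$ and $F$ be the empirical and true distribution functions, and put $\hat w(x)=\int\cos(tx)w(t)\,dt$. Then
\[
\|\Phi_n(\cdot\,;\mu,\sigma)-\E\Phi_n(\cdot\,;\mu,\sigma)\|^2=\iint\hat w\Bigl(\frac{x-y}\sigma\Bigr)\,d(F_n-F)(x)\,d(F_n-F)(y).
\]
Since $\hat w$ is a uniform limit of functions of bounded variation, this tends to zero uniformly in $(\mu,\sigma)$ by the Glivenko--Cantelli theorem.

Suppose that the limiting criterion tends to zero along a sequence $\theta_j$. Along a subsequence, $e^{-it\mu_j/\sigma_j}\Phi(t/\sigma_j)-\Phi(t)\to0$ for almost all $t$; when $\alpha$ is estimated, $e^{-t^{\alpha_j}}$ replaces the last term. Taking moduli gives $\sigma_j\to1$ and $\alpha_j\to\alpha$, and then $\mu_j\to0$. Thus $\hat\theta_n$ is consistent.

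By the central limit theorem in Hilbert space, $Z_n=\sqrt n(\Phi_n(\cdot\,;0,1)-\Phi)$ is tight in $L^2((1+t)^{-4}dt)$. On this space the operators $Z\mapsto e^{-it\mu/\sigma}Z(t/\sigma)$ converge to the identity, uniformly on compact sets, as $(\mu,\sigma)\to(0,1)$. The parameter derivatives of $e^{-it\mu/\sigma}\Phi(t/\sigma)$ and $e^{-t^\alpha}$ are continuous and locally uniformly $O(1+t)$. Hence, whenever $\theta_n=\theta_0+u_n/\sqrt n\to\theta_0$ in probability,
\[
\sqrt{nQ(\theta_n)}=\|Z_n-u_n^\top\nabla\Phi\|+o_P(1+|u_n|).
\]
The squared norm on the right is $(u_n-u_n^*)^\top A(u_n-u_n^*)$ plus a term free of $u_n$, where $u_n^*=n^{-1/2}\sum l(x_j)$ and $A$ is positive definite. Comparing $\hat\theta_n$ with $\theta_0$ gives $\sqrt n(\hat\theta_n-\theta_0)=O_P(1)$. Comparing it with $\theta_0+u_n^*/\sqrt n$ gives the theorem. \qed

\section{Proofs of Section 2.2}
Put $\psi=\log(f(0)/f)$ and $q(t)=-t\Phi'(t)/\Phi(t)$. The function $q$ is nonnegative and continuous on $[0,\infty)$, satisfies $q(0)=0$, and vanishes on no interval. With $\nu_w(dt)=\Phi(t)w(t)\,dt$,
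\[
h_\mu(x)=\int t\sin(tx)\,\nu_w(dt),\qquad h_\sigma(x)=\int(\Phi(t)-\cos tx)\,q(t)\,\nu_w(dt).
\]
As $w$ varies these functions form two convex cones. Let $\mathcal C_\mu$ and $\mathcal C_\sigma$ be their closures in $L^2(f)$. By weak approximation, the closures contain the same integrals with $\nu_w$ replaced by any finite measure of compact support in $(0,\infty)$.

The matrices $A$ and $I$ are diagonal, and $A=\E[hs^\top]$. So by (\ref{eq:gap}), EISE can be made efficient for $\mu$ if and only if $s_\mu\in\mathcal C_\mu$, and for $\sigma$ if and only if $s_\sigma\in\mathcal C_\sigma$.

\subsection{Proof of Theorem \ref{thm:single}}
Let $(-a,a)$ be the largest interval about $0$ on which $f>0$. Convergence in $L^2(f)$ implies local $L^2$ convergence there. Suppose that $\psi$ is obtained on $(-a,a)$ by pointwise limits from exponents. Then $\psi(2x)\le4\psi(x)$ for $|x|<a/2$. If $a$ were finite, $\psi$ would be bounded on $(-a,a)$, contradicting $f(a)=0$. So in this situation $a=\infty$.

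\medskip
\textit{Location, necessity.} Suppose that $\int t\sin(tx)\,\nu_j(dt)\to s_\mu$, where $\nu_j=\nu_{w_j}$. Integration in $x$ gives
\begin{equation}\label{eq:B1}
\int(1-\cos tx)\,\nu_j(dt)\to\psi(x),\qquad|x|<a .
\end{equation}
Hence $a=\infty$ and $\psi$ is an exponent.

\medskip
\textit{Location, sufficiency.} Let $\psi$ have the form (\ref{eq:lk}), and put
\[
\psi_R(x)=\int_{[1/R,R]}(1-\cos tx)\,\nu(dt).
\]
Then $\psi_R'\in\mathcal C_\mu$. The function $g_1=e^{-\psi_R}$ is the characteristic function of a distribution $P$ with finite variance. The function $g_2=e^{\psi_R-\psi}$ is also a characteristic function, and $g_2,g_2'\in L^1$ because $\psi_R$ and $\psi_R'$ are bounded. So $\hat g_2\ge0$ and
\[
\E[\psi_R'(s_\mu-\psi_R')]=f(0)\int g_1'g_2'=-f(0)\int g_1''g_2=f(0)\int t^2\hat g_2(t)\,P(dt)\ge0 .
\]
Therefore $\|\psi_R'\|\le\|s_\mu\|$ in $L^2(f)$. Since $\psi_R\to\psi-bx^2$ locally uniformly, $\psi_R'\to s_\mu-2bx$ weakly in $L^2(f)$. A closed convex set is weakly closed, so $s_\mu-2bx\in\mathcal C_\mu$. If $b>0$, then $f$ has all moments and $x=\lim_{t\to0}t^{-1}\sin tx\in\mathcal C_\mu$. Thus $s_\mu\in\mathcal C_\mu$. If $b=0$, the bound on the norms also shows that $\psi_R'\to s_\mu$ strongly.

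\medskip
\textit{Scale, necessity.} Put $\gamma(x)=xs_\mu(x)$. Suppose that $\int(\Phi(t)-\cos tx)\,m_j(dt)\to\gamma-1$ for finite measures $m_j\ge0$. Mass may escape to infinity, so we first smooth. Let $\eta(x)=\epsilon^{-1}(1-|x|/\epsilon)_+$, for which $\hat\eta\ge0$. Convolving with $\eta$ and subtracting the value at $0$ gives
\begin{equation}\label{eq:B2}
\int(1-\cos tx)\,\hat\eta(t)\,m_j(dt)\to\gamma_\epsilon(x):=\gamma*\eta(x)-\gamma*\eta(0).
\end{equation}
The convergence is locally uniform on $|x|<a-\epsilon$, and so is that of the first derivatives. Hence
\[
\int\Cin(tx)\,\hat\eta(t)\,m_j(dt)\to\int_0^x\gamma_\epsilon(y)\,\frac{dy}y .
\]
The left side is a self-decomposable exponent. It remains to show that the right side tends to $\psi(x)$ as $\epsilon\to0$, for $0<x<a$.

By the Cauchy--Schwarz inequality, $\int_{-3\epsilon}^{3\epsilon}|\gamma|=O(\epsilon^{3/2})$. So $\gamma_\epsilon'=O(\epsilon^{-1/2})$ on $[0,2\epsilon]$, and this interval contributes $O(\epsilon^{1/2})$. On $[2\epsilon,x]$ the constant $\gamma*\eta(0)$ contributes $O(\epsilon^{1/2}\log(1/\epsilon))$. What is left equals
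\[
\int s_\mu(z)\Bigl\{\int_{2\epsilon}^x\frac zy\,\eta(y-z)\,dy\Bigr\}dz .
\]
The inner integral lies in $[0,3/2]$, vanishes outside $[\epsilon,x+\epsilon]$, and tends to $1_{(0,x)}(z)$ almost everywhere. The limit is thus $\psi(x)$. Hence $a=\infty$ and $\psi$ is a self-decomposable exponent.

\medskip
\textit{Scale, sufficiency.} The cone $\mathcal C_\sigma$ contains $\Phi(t)-\cos tx$ whenever $q(t)>0$, hence for all $t>0$ by continuity. Both terms of $x\psi'$ in (\ref{eq:sd}) are nonnegative, and their sum is in $L^2(f)$. Truncating $m$ and using dominated convergence gives $\int(\Phi(t)-\cos tx)\,m(dt)\in\mathcal C_\sigma$. If $b>0$, then also $x^2-\E X^2=\lim_{t\to0}2t^{-2}(\Phi(t)-\cos tx)\in\mathcal C_\sigma$. Therefore $s_\sigma=x\psi'-\E[X\psi'(X)]\in\mathcal C_\sigma$. \qed

\subsection{Proof of Theorem \ref{thm:joint}}
Suppose that $J(w_j)\to I^{-1}$. After multiplying $w_j$ by constants, we have $h_\mu\to s_\mu$ and $c_jh_\sigma\to s_\sigma$ for some $c_j>0$. By Theorem \ref{thm:single}, $\psi$ is self-decomposable, with data $b,k,m$ as in (\ref{eq:sd}). If $k=0$, then $f$ is normal. Assume that $k\ne0$.

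Put $\nu_j=\nu_{w_j}$ and $m_j=c_jq\nu_j$. By (\ref{eq:sd}), the limit in (\ref{eq:B2}) is $2bx^2+\int(1-\cos tx)\hat\eta\,dm$. Also $\hat\eta>0$ on $[0,2\pi/\epsilon)$, and $\epsilon$ is arbitrary. So (\ref{eq:B1}) and (\ref{eq:B2}) give, vaguely on $[0,\infty)$,
\[
t^2\nu_j\to2b\delta_0+tk(t)\,dt,\qquad c_j\,q\,t^2\nu_j\to4b\delta_0+t^2m .
\]
Since $q(0)=0$, the first limit implies $q\,t^2\nu_j\to q\,tk\,dt$, which is not the zero measure. Therefore $c_j$ has a finite limit $\lambda$, and
\[
b=0,\qquad-dk=m=\lambda\,qk\,\frac{dt}t=-\lambda k\,\frac{\Phi'}\Phi\,dt .
\]
Thus $k=C\Phi^\lambda$, and $\lambda>0$ because $k$ vanishes at infinity. Moreover
\[
1=\E[X\psi'(X)]=\int(1-\Phi)\,dm=C/(1+\lambda).
\]
So $f$ solves (\ref{eq:main}). By Theorem \ref{thm:eq}, $f=f_\lambda$ up to scale and $\lambda>1/3$. The first vague limit proves the last assertion of the theorem.

Conversely let $f=f_\lambda$ with $\lambda>1/3$, and use the weights (\ref{eq:wR}). Up to errors that are uniformly $O(1/R)$,
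\[
(1+\lambda)h_\mu=\psi_R',\qquad\lambda(1+\lambda)h_\sigma=\int_{[1/R,R]}(\Phi(t)-\cos tx)\,m(dt).
\]
In the proof of Theorem \ref{thm:single} we saw that these converge in $L^2(f)$ to $s_\mu$ and $s_\sigma$. For a normal density, let the weight concentrate at a point $t$ and then let $t\to0$. After normalization, $h_\mu$ and $h_\sigma$ converge to $x$ and $x^2-\E X^2$, which are multiples of the scores. \qed

\section{Proofs of Section 2.3}

\subsection{Proof of Theorem \ref{thm:stable}}
(i) The dual density is proportional to $e^{-|t|^\alpha}$. Its divisibility properties are known (see Dytso \textit{et al.} (2018)), and we recall why they hold. For $\alpha=2$ it is normal. A non-normal infinitely divisible variable $W$ has $\E e^{c|W|\log|W|}=\infty$ for large $c$ (Theorem 26.1 of Sato (1999)). This excludes $1<\alpha<2$.

Let $\alpha\le1$ and write $e^{-|t|^\alpha}=\int_0^\infty e^{-t^2s}g(s)\,ds$. Bosch and Simon (2016) proved that the positive stable density $g$, of index $\alpha/2\le1/2$, is hyperbolically completely monotone. This property is preserved by multiplication by powers and by taking the reciprocal of the variable, and it implies self-decomposability (Chapter 5 of Bondesson (1992)). The dual distribution is a mixture of centered normals with variance $1/(2S)$, where $S$ has density proportional to $s^{-1/2}g(s)$. This variance is therefore self-decomposable, and hence so is the mixture. Now apply Theorem \ref{thm:single}.

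(ii) By (i) and Theorem \ref{thm:joint}, only $\alpha<1$ remains to be excluded. If $f=f_\lambda$, the tails of $f$ give $\lambda=\alpha<1$. But then $\Phi$ decays like a power by Theorem \ref{thm:eq}, a contradiction.

(iii) Suppose that $J(w_j)\to I^{-1}$. In both $A$ and $I$ the parameter $\mu$ is orthogonal to $(\sigma,\alpha)$. So $\alpha\le1$ by (i). As in (\ref{eq:B1}) we may assume that $\nu_j\to\nu=k\,dt/t$ vaguely on $(0,\infty)$, with $k$ nonincreasing. Since $k(\epsilon)\Cin(\epsilon x)\le\psi(x)\sim(1+\alpha)\log x$, the function $k$ is bounded. Since the dual distribution has finite variance, $\int t^2d\nu<\infty$. Hence $t^\alpha(1+|\log t|)$ is $\nu$-integrable.

By (\ref{eq:gap}) there are constants $a_j,b_j$ such that
\[
\int(\cos tx-\Phi(t))\,t^\alpha(a_j+b_j\log t)\,\nu_j(dt)\to s_\alpha(x)\quad\text{in }L^2(f).
\]
For $\chi\in C_c^\infty(0,\infty)$ put $\tilde\chi(x)=\pi^{-1}\int\cos(tx)\chi(t)\,dt$. Then $\int\tilde\chi=0$, and $\tilde\chi/f\in L^2(f)$ because $f$ has power tails. Taking inner products with $\tilde\chi/f$ gives
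\[
\int\chi(t)\,t^\alpha(a_j+b_j\log t)\,\nu_j(dt)\to\int s_\alpha\tilde\chi\,dx .
\]
Two nonnegative functions $\chi$, supported in disjoint intervals where $k>0$, show that $(a_j,b_j)$ has a limit $(a_\infty,b_\infty)$. Thus the Fourier transform of the even function
\[
s_\alpha(x)-\int\cos(tx)\,t^\alpha(a_\infty+b_\infty\log t)\,\nu(dt)
\]
is supported at the origin, and this function is a polynomial. The integral is bounded in $x$. However, the tail expansions in Appendix B of Matsui and Takemura (2006) give $s_\alpha(x)=-\log|x|+O(1)$ as $|x|\to\infty$. This is a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:rate}}
Put
\[
u_t(x)=\frac{\cos tx-\Phi(t)}{t^\alpha\Phi(t)},\qquad\varpi(dt)=(A^{-1})_{33}\,t^{2\alpha}\Phi(t)^2w(t)\,dt,\qquad\tau=\frac{\alpha A_{23}}{A_{22}} .
\]
Inverting the $(\sigma,\alpha)$ block of $A$ gives
\begin{equation}\label{eq:C1}
l_\alpha=-\int u_t\,(\log t-\tau)\,d\varpi,\qquad\int(\log t-\tau)\,d\varpi=0,\qquad\int(\log t-\tau)^2d\varpi=1 .
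\end{equation}
All constants below are uniform in $1\le\alpha<2$.

\medskip
\textit{Lower bound.} Let $Y$ be a centered, square integrable variable defined on the same space as $X$, and put $G(t)=-\E[Yu_t(X)]$. Suppose that $tG'(t)\ge1$ for all $t>0$. Then by (\ref{eq:C1})
\[
\E[Yl_\alpha(X)]=\int\{G(t)-G(e^\tau)\}(\log t-\tau)\,d\varpi\ge1 ,
\]
so $J_{33}(w)\ge1/\E Y^2$ for every $w$. We build $Y$ from one term for large $t$ and one for small $t$.

Let $Y_1=f^{(4)}(X)/f(X)$, so that $\E[Y_1\cos tX]=t^4\Phi(t)$. Write $X=\sqrt S\,\xi$ in distribution, with $\xi$ standard normal and independent of $S$, and $\E e^{-t^2S/2}=e^{-t^\alpha}$. Then $Y_1=\E[S^{-2}(\xi^4-6\xi^2+3)\mid X]$. Hence
\[
\E Y_1^2\le24\,\E S^{-4}=C\int_0^\infty t^7e^{-t^\alpha}dt\le C' .
\]

Next represent $X$ by a Poisson random measure with intensity $c_\alpha|x|^{-1-\alpha}dx$, where $c_\alpha=\pi^{-1}\Gamma(1+\alpha)\sin(\pi\alpha/2)\ge\Delta/\pi$. Let $\tilde N$ be the compensated measure. For $K\ge1$ put
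\[
Y_2=c_\alpha^{-1}\int_{|x|>K}\{1+\Delta\log(|x|/K)\}\,\tilde N(dx).
\]
Then $\E Y_2^2\le CK^{-\alpha}/\Delta$. By Mecke's formula for Poisson measures, $\E[Y_2\cos tX]=-2t^\alpha\Phi(t)B(tK)$, where
\[
B(z)=\int_z^\infty(1-\cos y)\{1+\Delta\log(y/z)\}\,y^{-1-\alpha}dy .
\]
Differentiation gives
\[
-zB'(z)=(1-\cos z)z^{-\alpha}+\Delta\int_z^\infty(1-\cos y)\,y^{-1-\alpha}dy\ge0 .
\]
Since $1-\cos y\ge y^2/3$ on $[0,1]$, for $z\le1$ this is at least $\{z^\Delta+(1-z^\Delta)\}/3=1/3$.

Take $Y=-K^{4-\alpha}Y_1-\frac32Y_2$. Then $G(t)=(tK)^{4-\alpha}-3B(tK)$, and $tG'(t)\ge1$ both for $tK\le1$ and for $tK\ge1$. With $K=\Delta^{-1/6}$,
\[
\E Y^2\le C\bigl(K^{4+2\Delta}+K^{\Delta-2}/\Delta\bigr)\le C'\Delta^{-2/3}.
\]

\medskip
\textit{Upper bound.} Let the weight concentrate at two points $\epsilon$ and $2\epsilon$, as in the estimator of Press (1972). By (\ref{eq:C1}), $l_\alpha$ converges in $L^2(f)$ to $(u_\epsilon-u_{2\epsilon})/\log2$. Put $z=\epsilon^\alpha\le1$. For $i,j\in\{1,2\}$ let
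\[
D_\pm=i^\alpha+j^\alpha-|i\pm j|^\alpha=\mp2ij+O(\Delta).
\]
Then
\[
\E[u_{i\epsilon}u_{j\epsilon}]=\frac{\frac12(e^{zD_+}+e^{zD_-})-1}{z^2(ij)^\alpha}=2+O(\Delta/z+z^2).
\]
The constant cancels in $\E(u_\epsilon-u_{2\epsilon})^2$. Choosing $z=\Delta^{1/3}$ gives $\inf_wJ_{33}(w)\le C\Delta^{2/3}$. \qed

\section*{References}
\begin{description}\small\itemsep0pt
\item Besbeas, P. and Morgan, B. J. T. (2001). Integrated squared error estimation of Cauchy parameters. \textit{Statist. Probab. Lett.}, 55.
\item Bondesson, L. (1992). \textit{Generalized Gamma Convolutions and Related Classes of Distributions and Densities}. Springer.
\item Boos, D. D. (1981). Minimum distance estimators for location and goodness of fit. \textit{J. Amer. Statist. Assoc.}, 76.
\item Bosch, P. and Simon, T. (2016). A proof of Bondesson's conjecture on stable densities. \textit{Ark. Mat.}, 54; arXiv:1411.3369.
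\item Briol, F.-X., Barp, A., Duncan, A. B. and Girolami, M. (2019). Statistical inference for generative models with maximum mean discrepancy. arXiv:1906.05944.
\item Carrasco, M. and Florens, J.-P. (2000). Generalization of GMM to a continuum of moment conditions. \textit{Econometric Theory}, 16.
\item Carrasco, M. and Kotchoni, R. (2017). Efficient estimation using the characteristic function. \textit{Econometric Theory}, 33.
\item Da Lio, F., Martinazzi, L. and Rivi\`ere, T. (2015). Blow-up analysis of a nonlocal Liouville-type equation. \textit{Anal. PDE}, 8.
\item Dytso, A., Bustin, R., Poor, H. V. and Shamai, S. (2018). Analytical properties of generalized Gaussian distributions. \textit{J. Stat. Distrib. Appl.}, 5.
\item Feller, W. (1971). \textit{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley.
\item Feuerverger, A. and McDunnough, P. (1981). On the efficiency of empirical characteristic function procedures. \textit{J. Roy. Statist. Soc. B}, 43.
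\item Ginibre, J. (1970). General formulation of Griffiths' inequalities. \textit{Comm. Math. Phys.}, 16.
\item Heathcote, C. R. (1977). The integrated squared error estimation of parameters. \textit{Biometrika}, 64.
\item Matsui, M. (2005). Fisher information matrix of general stable distributions close to the normal distribution. arXiv:math/0502559.
\item Matsui, M. and Takemura, A. (2005). Empirical characteristic function approach to goodness-of-fit tests for the Cauchy distribution with parameters estimated by MLE or EISE. \textit{Ann. Inst. Statist. Math.}, 57.
\item Matsui, M. and Takemura, A. (2006). Goodness-of-fit tests for symmetric stable distributions -- empirical characteristic function approach. arXiv:math/0602346.
\item Nagaev, A. V. and Shkol'nik, S. M. (1988). Some properties of symmetric stable distributions close to the normal distribution. \textit{Theory Probab. Appl.}, 33.
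\item Parr, W. C. and De Wet, T. (1981). On minimum Cram\'er--von Mises-norm parameter estimation. \textit{Comm. Statist. Theory Methods}, 10.
\item Paulson, A. S., Holcomb, E. W. and Leitch, R. A. (1975). The estimation of the parameters of the stable laws. \textit{Biometrika}, 62.
\item Pollard, D. (1980). The minimum distance method of testing. \textit{Metrika}, 27.
\item Press, S. J. (1972). Estimation in univariate and multivariate stable distributions. \textit{J. Amer. Statist. Assoc.}, 67.
\item Price, T. M. (2017). An inequality for the heat kernel on an Abelian Cayley graph. \textit{Electron. Commun. Probab.}, 22.
\item Sato, K. (1999). \textit{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press.
\item Tepedelenlio\u{g}lu, C., Banavar, M. K. and Spanias, A. (2010). On inequalities relating the characteristic function and Fisher information. arXiv:1007.1483.
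\item Thornton, J. C. and Paulson, A. S. (1977). Asymptotic distribution of characteristic function-based estimators for the stable laws. \textit{Sankhy\=a A}, 39.
\end{description}

\end{document}
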